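# A Short Proof of Convergence for Socially Optimal Adaptive Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who does not know its customers' costs can steer their electricity use by repeatedly moving the price toward the marginal system cost of the observed demand. Li, Motoki and Zhang analyzed this rule with three Lyapunov functions and with separate arguments for the existence and optimality of the equilibrium. We replace all of these by one inequality, adapted from the analysis of mirror descent: the users' regret for holding a socially optimal schedule decays exponentially. We assume compact action sets, a unique response to each price, a convex differentiable system cost, and lower semicontinuous user costs (or continuous responses). For any number of time periods, the price dynamics then have a unique equilibrium, which is globally asymptotically stable and induces the social optimum.

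## I. Introduction

We consider an operator who coordinates a group of electricity users by broadcasting a price. Each user minimizes a private cost plus its bill. The operator observes the total demand and moves the price toward the marginal cost of serving it. This mechanism is due to Maheshwari, Kulkarni, Wu and Sastry [2], and Li, Motoki and Zhang [1] brought it to energy usage.

The main result of [1] is that the price dynamics have a unique equilibrium, which is asymptotically stable and socially optimal. It covers three cases: one time period, a quadratic system cost, and smooth strictly convex costs. Each case has its own Lyapunov function, and the last requires differentiating the users' responses and inverting their Hessians. Existence and optimality of the equilibrium are argued separately.

Later work also treats the equilibrium first and its stability afterwards. In [3], existence comes from Schauder's fixed-point theorem and optimality from variational inequalities. The work in [4] studies a networked variant with a nonsmooth system cost, using the social cost as a Lyapunov function. It again differentiates the responses, and assumes unconstrained users with strictly convex, twice continuously differentiable costs.

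The arguments closest to ours concern mirror descent. With the user costs as regularizers, the price dynamics are a form of the discounted mirror descent of Gao and Pavel [5], who work in the broader setting of monotone games. They obtain a rest point from Kakutani's theorem, identify it through first-order conditions, and center a Bregman divergence there. They finish with cocoercivity and LaSalle's principle for strongly convex regularizers, and with a second argument for Legendre regularizers. Exponential decay of the divergence appears in [6, Corollary 4.10] for strongly convex regularizers and an interior equilibrium. Bach [7] analyzes the discrete iteration for strongly convex costs, and the proof of his Proposition 1 contains a discrete counterpart of our key inequality. Our Lyapunov function is the Fenchel coupling of Mertikopoulos and Sandholm [8]. The results of [5]–[7] do not contain those of [1], since a cost such as $x^4$ on $[-1,1]$ is neither strongly convex nor Legendre.

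The function and the form of the inequality are therefore borrowed. Our contribution is to show that the inequality follows from the tangent bound for the system cost alone, and that it proves the whole theorem. We define the function from a social optimum, before any equilibrium is known to exist. Its decay forces every trajectory to converge, and existence, uniqueness and optimality are read off from the limit. The proof has no cases and uses no Hessians, conjugate duality, fixed-point theorem or invariance principle.

We keep the compact action sets and unique responses of [1] and allow any convex differentiable system cost. We also make explicit a regularity condition that [1] uses tacitly and without which its statements are false: the responses must be continuous. This holds whenever the user costs are lower semicontinuous. Under these assumptions the proof also gives the relaxation conjectured after Theorem 3 of [1].

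Section II sets up the model, Section III contains the proof, and Section IV gives two examples. Section V concludes, and the appendices examine the hypotheses.

## II. Problem Formulation and Pricing Updates

### A. Global Optimization Problem

There are $N$ users and $T\ge1$ time periods. User $i$ chooses a consumption $x_i$ in a nonempty compact set $\mathcal X_i\subset\mathbb R^T$, at a cost $f_i(x_i)\in\mathbb R$. For a schedule $x=(x_1,\dots,x_N)$ in $\mathcal X=\prod_i\mathcal X_i$, write

$$x_s=\sum_i x_i,\qquad F(x)=\sum_i f_i(x_i).$$

Throughout, the system cost $g:\mathbb R^T\to\mathbb R$ is convex and differentiable. The gradient of such a function is continuous [9, Corollary 25.5.1]. The social welfare problem is

$$\min_{x\in\mathcal X}\; C(x),\qquad C(x)=F(x)+g(x_s). \tag{1}$$

### B. User's Optimization Problem

Facing a price $p\in\mathbb R^T$, user $i$ solves

$$\min_{x_i\in\mathcal X_i}\; f_i(x_i)+p^\top x_i. \tag{2}$$

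**Assumption 1.** For every $p$ and $i$, problem (2) has exactly one solution $x_i^*(p)$.

This is the standing assumption of [1]. Equivalently, the response $x^*(p)$ is the only minimizer over $\mathcal X$ of the users' total cost

$$L(x,p)=F(x)+p^\top x_s.$$

**Assumption 2.** Each $f_i$ is lower semicontinuous.

Assumption 2 is not written in [1], which instead takes continuity of the response for granted when it locates the equilibrium by a change of sign. Appendix A shows that this continuity can replace Assumption 2, and that an equilibrium may fail to exist if both are dropped.

### C. Price Update

The externality at price $p$ is $e(p)=\nabla g(x_s^*(p))$. It is bounded because $\mathcal X$ is compact. With step sizes $\beta_k\ge0$, the operator sets

$$p_{k+1}=(1-\beta_k)p_k+\beta_k e(p_k). \tag{3}$$

The theorems of [1] concern the continuous-time version

$$\dot p=e(p)-p. \tag{4}$$

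Any solution of (4) is a weighted average of an earlier price and the externalities since then:

$$p(t)=\exp(t_0-t)\,p(t_0)+\int_{t_0}^t \exp(\tau-t)\,e(p(\tau))\,d\tau,\qquad t\ge t_0. \tag{5}$$

## III. Theoretical Results

### A. Continuous-Time Case

We begin with a special case of the classical theorems of Berge and Danskin, proved here for completeness.

**Lemma 1.** *Under Assumptions 1 and 2, $x^*$ is continuous, and $\phi(p)=\min_{x\in\mathcal X}L(x,p)$ is differentiable with $\nabla\phi(p)=x_s^*(p)$.*

*Proof.* Let $p_k\to p$, and let $y$ be a limit point of $x^*(p_k)$. Since $L(x^*(p_k),p_k)\le L(x^*(p),p_k)$, lower semicontinuity gives $L(y,p)\le L(x^*(p),p)$, so $y=x^*(p)$. As $\mathcal X$ is compact, this proves continuity. Testing each of two prices with the response to the other gives

$$(q-p)^\top x_s^*(q)\;\le\;\phi(q)-\phi(p)\;\le\;(q-p)^\top x_s^*(p). \tag{6}$$

By continuity, the two bounds differ by $o(\|q-p\|)$ as $q\to p$. ∎

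Thus $e$ is continuous and bounded, so by Peano's theorem (4) has a solution on $[0,\infty)$ from every initial price. Our statements apply to every solution.

**Theorem 2.** *Let $T\ge1$, let the sets $\mathcal X_i$ be compact, and let $g$ be convex and differentiable. Under Assumptions 1 and 2, the system (4) has a unique equilibrium $p^*$. It is globally asymptotically stable, and $x^*(p^*)$ is the unique solution of (1).*

Together with Appendix A, this contains Theorem 1, Lemma 2 and both parts of Theorem 3 of [1], since $g$ is convex and differentiable in each of them. Those results also assume that responses decrease with price. We omit that hypothesis because it always holds, by (6) applied to a single user. The conjecture in [1] was that strictly decreasing responses could replace twice differentiability and strict convexity of the $f_i$. Theorem 2 assumes none of these three properties.

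*Proof.* Let $\hat x$ be any solution of (1). One exists because $C$ is lower semicontinuous and $\mathcal X$ is compact. Define

$$p^*=\nabla g(\hat x_s),\qquad V(p)=L(\hat x,p)-\phi(p)\ge0.$$

So $V(p)$ is the users' regret for consuming $\hat x$ at price $p$. By Assumption 1,

$$V(p)=0\quad\Longrightarrow\quad x^*(p)=\hat x\ \text{ and }\ e(p)=p^*. \tag{7}$$

*The regret decays.* Write $x=x^*(p)$. Lemma 1 gives $\nabla V(p)=\hat x_s-x_s$, so along (4) we have $\dot V=(\nabla g(x_s)-p)^\top(\hat x_s-x_s)$. Adding $V=F(\hat x)-F(x)+p^\top(\hat x_s-x_s)$ cancels the price:

$$
\begin{aligned}
\dot V+V&=F(\hat x)-F(x)+\nabla g(x_s)^\top(\hat x_s-x_s)\\
&\le C(\hat x)-C(x)\;\le\;0.
\end{aligned}\tag{8}
$$

The first inequality is the convexity of $g$, and the second is the choice of $\hat x$. Hence $V(p(t))$ is nonincreasing and at most $\exp(-t)V(p(0))$.

*The price follows.* Let $K$ be any closed ball of positive radius centered at $p^*$ that contains all values of $e$. By (5), a solution that starts in $K$ stays there. Fix $\varepsilon>0$. By (7), $V$ has a lower bound $\delta>0$ on the compact set $\{p\in K:\|e(p)-p^*\|\ge\varepsilon\}$. So once $V(p(t_0))<\delta$, all later externalities lie within $\varepsilon$ of $p^*$, and (5) gives

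$$\|p(t)-p^*\|\le\exp(t_0-t)\,\|p(t_0)-p^*\|+\varepsilon,\qquad t\ge t_0. \tag{9}$$

Such a $t_0$ exists because $V(p(t))\to0$. Since $\varepsilon$ is arbitrary and $K$ can be arbitrarily large, every solution converges to $p^*$.

In the limit we get $V(p^*)=0$. By (7), $p^*$ is an equilibrium and $x^*(p^*)=\hat x$. There is no other equilibrium, because constant solutions also converge to $p^*$. Since $\hat x$ was an arbitrary solution of (1), that solution is unique too. Finally, if $p(0)$ is close enough to $p^*$, then $V(p(0))<\delta$, and (9) with $t_0=0$ keeps $p(t)$ within $2\varepsilon$ of $p^*$ for all $t\ge0$. This is Lyapunov stability. ∎

### B. Discrete-Time Case

The passage from (4) to (3) is made in [1] by citing stochastic approximation theory. Inequality (8) gives it directly.

**Corollary 3.** *Under the hypotheses of Theorem 2, suppose $\beta_k\to0$ and $\sum_k\beta_k=\infty$. From any initial price, the iterates (3) converge to $p^*$, and $x^*(p_k)$ converges to the solution of (1).*

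*Proof.* Any nonnegative sequence with

$$a_{k+1}\le(1-\beta_k)a_k+o(\beta_k) \tag{10}$$

tends to zero. Indeed, for each $\varepsilon>0$ we eventually have $\beta_k\le1$ and $a_{k+1}-\varepsilon\le(1-\beta_k)(a_k-\varepsilon)$, and the products of the factors $1-\beta_k$ tend to zero.

Once $\beta_k\le1$, each update is a convex combination, so the iterates stay in a ball $K$ as above. Since $\nabla V$ is uniformly continuous on $K$, (8) shows that $a_k=V(p_k)$ satisfies (10). Thus $V(p_k)\to0$, and the choice of $\delta$ above gives $e(p_k)\to p^*$. By (3), $a_k=\|p_k-p^*\|$ then satisfies (10) as well. The responses converge by Lemma 1. ∎

## IV. Examples

### A. Single Time Period with a Binding Constraint

Take $N=T=1$, $\mathcal X_1=[0,1]$, $f_1(x)=\frac12(x-3)^2$ and $g(z)=\frac12z^2$. Then $\hat x=1$ and $p^*=1$, and $x^*(p)=1$ for all $p\le2$.

The costs are smooth and strictly convex, but the response has derivative zero near $p^*$, so the inverse-Hessian formula for it does not apply. The second Lyapunov function of [1, Theorem 3], the social cost gap used in [4], and our $V$ all vanish for $p\le2$. This is why the proof uses (5): small regret pins down the externality, and averaging then pins down the price.

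### B. Peak Pricing over Multiple Time Periods

Peak demand is modeled in [1] by

$$g(z)=\frac{\lambda}{\alpha}\log\sum_{j=1}^T\exp(\alpha z_j),\qquad \alpha,\lambda>0.$$

Adding $c$ to every coordinate adds $\lambda c$ to $g$. So $g$ is not strictly convex, and it meets neither condition of [1, Theorem 3]. It is convex and differentiable, so Theorem 2 and Corollary 3 apply to any users with compact action sets who satisfy Assumptions 1 and 2.

## V. Conclusion

For compact action sets, unique continuous responses and a convex differentiable system cost, the convergence of adaptive pricing to the social optimum follows from the single inequality $\dot V\le-V$. The number of periods and the particular form of the costs play no role in the proof. As in [1], users are price takers who solve (2) exactly and without ties. Users who can be indifferent between schedules, or who anticipate their effect on the price, are not covered.

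## Appendix A. The Regularity Assumption

*Continuity of $x^*$ can replace Assumption 2.* Suppose Assumption 1 holds and $x^*$ is continuous. Let $\phi_i(p)$ be the optimal value of (2). Applying (6) to one user gives $\nabla\phi_i=x_i^*$. On $\mathcal X_i$, define

$$\bar f_i(y)=\sup_q\,[\phi_i(q)-q^\top y].$$

This function is lower semicontinuous, is at most $f_i$, and equals $f_i$ at every response. We have $\bar f_i(y)+p^\top y\ge\phi_i(p)$, with equality at $y=x_i^*(p)$. Conversely, equality means that the supremum is attained at $q=p$, which forces $y=\nabla\phi_i(p)=x_i^*(p)$.

So the costs $\bar f_i$ satisfy both assumptions and produce the same responses and dynamics. Their social cost is at most $C$ and equals $C$ at its unique minimizer $x^*(p^*)$, which is therefore the unique minimizer of $C$. Theorem 2 and Corollary 3 follow for the original costs.

*Some regularity is necessary.* Take $N=T=1$, $g(z)=\frac12z^2$ and $\mathcal X_1=[-1,2]$. Set $f_1(-1)=0$, $f_1=1$ on $(-1,1]$, and $f_1(x)=(x-1)^2$ on $(1,2]$. The response is unique and decreasing: it is $\min\{2,1-p/2\}$ for $p<0$ and $-1$ for $p\ge0$. Then $e(p)-p$ exceeds $1$ for $p<0$ and is at most $-1$ for $p\ge0$, so there is no equilibrium.

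## Appendix B. Unconstrained Users

The model of [1] has compact action sets, but the calculation in its appendix treats users as unconstrained. Theorem 2 also holds when every $\mathcal X_i=\mathbb R^T$, with the other hypotheses unchanged.

Let $u_j$ be the coordinate vectors. Solvability of (2) at the prices $\pm Mu_j$ gives $f_i(y)\ge M\|y\|_\infty-c_M$ for every $M>0$ and some constant $c_M$. This bounds the sequence $x^*(p_k)$ in Lemma 1. Since $g$ lies above an affine function, it also makes $C$ coercive, so $\hat x$ exists.

Comparing $\hat x$ with the schedules in which $\hat x_1$ is moved by $\pm u_j$ gives $V(p)\ge\|p\|_\infty-c$ for a constant $c$. For $r>V(p^*)$, the set $\{V\le r\}$ is thus a compact neighborhood of $p^*$, and it is invariant by (8). Solutions therefore exist for all time, and the proof applies with these sets in place of the balls $K$.

## References

Statement numbers for [1], [6] and [7] refer to the arXiv versions.

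[1] J. Li, M. Motoki, and B. Zhang, "Socially optimal energy usage via adaptive pricing," *Electric Power Systems Research*, vol. 235, 110640, 2024. arXiv:2310.13254.

[2] C. Maheshwari, K. Kulkarni, M. Wu, and S. S. Sastry, "Inducing social optimality in games via adaptive incentive design," in *IEEE Conference on Decision and Control*, 2022, pp. 2864–2869.

[3] C. Maheshwari, K. Kulkarni, M. Wu, and S. Sastry, "Adaptive incentive design with learning agents," *IEEE Transactions on Automatic Control*, vol. 71, no. 6, pp. 3619–3633, 2026. arXiv:2405.16716.

[4] J. Li, J. Wei, M. Motoki, Y. Jiang, and B. Zhang, "Adaptive pricing for optimal coordination in networked energy systems with nonsmooth cost functions," arXiv:2504.00641, 2025.

[5] B. Gao and L. Pavel, "Continuous-time discounted mirror descent dynamics in monotone concave games," *IEEE Transactions on Automatic Control*, vol. 66, 2021. arXiv:1912.03460.

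[6] B. Gao and L. Pavel, "Continuous-time convergence rates in potential and monotone games," *SIAM Journal on Control and Optimization*, vol. 60, 2022. arXiv:2011.10682.

[7] F. Bach, "Duality between subgradient and conditional gradient methods," *SIAM Journal on Optimization*, vol. 25, 2015. arXiv:1211.6302.

[8] P. Mertikopoulos and W. H. Sandholm, "Learning in games via reinforcement and regularization," *Mathematics of Operations Research*, vol. 41, 2016. arXiv:1407.6267.

[9] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
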